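# Score Matching Breaks Local Laws That Auto-regressive Diffusion Captures

Claude

*Autonomous unpublished manuscript*

## Abstract

Auto-regressive (AR) diffusion is believed to capture conditional dependence, such as physical law, that vanilla diffusion misses. Convergence theorems cannot explain this, because both methods succeed when their scores are accurate. We prove a separation that arises from training itself.

We construct one probabilistic cellular automaton, independent of the video size, on which frame-by-frame AR diffusion succeeds with a constant number of parameters. If one-way functions exist, then for every sufficiently large polynomial size budget, *every* network with bounded noise predictions that nearly minimizes the vanilla denoising loss generates videos differing from *every* lawful video in 49% of their coordinates. No restriction is placed on depth or Lipschitz constant. AR diffusion with long patches also breaks the law. The cryptographic assumption is necessary: without one-way functions, no local law exhibits this failure.

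## 1 Introduction

Diffusion models that denoise all frames of a video together often violate simple rules obeyed by their training data [19]. Huang et al. [17] attribute this to a failure to capture conditional dependence, and propose AR diffusion as the remedy. Experiments on collisions and cellular automata support their view [1, 9, 13].

Their theory does not yet separate the two methods. It assumes accurate scores, and under that assumption vanilla diffusion also samples correctly [4, 7], even with only $\tilde O(\sqrt d)$ score evaluations [8]. They exhibit Gaussians with small joint and large conditional KL divergence. By the chain rule, however, this can happen only at atypical values of the conditioning variable. The real question is which scores training can deliver:

> Is there a simple law that AR diffusion learns, but that vanilla diffusion breaks even with unlimited data, perfect optimization and arbitrary efficient networks?

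The closest earlier result is due to Montanari and Vu [24], who made rigorous a computational obstruction of the kind predicted in [12]. Under conjectured information–computation gaps, they show that *some* near-optimal efficient denoisers sample incorrectly, and that all sufficiently Lipschitz ones do under an additional condition on pure-noise inputs. They leave non-Lipschitz near-minimizers open.

Cryptographic hardness is also known for learning scores from samples [25] and for posterior sampling [14]. For video, Diaz Chao et al. [9] and Acuaviva et al. [1] separate AR from joint generation on deterministic dynamics, under complexity assumptions. Those separations concern depth, and disappear once the denoiser is deep enough to run the dynamics.

We answer the question affirmatively, under the weakest possible hardness assumption.

- **AR diffusion captures every local law.** With one frame per patch, the exact denoiser has a constant number of parameters, and every near-minimizer of the loss is accurate in KL divergence (Theorem 4.1).
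- **Vanilla diffusion breaks a fixed local law.** If one-way functions exist, every polynomial-size near-minimizer with bounded outputs generates videos far from all lawful ones. For any fixed $a>0$, AR diffusion with at most $F^{1-a}$ equal patches also breaks the law on sufficiently long videos of $F$ frames (Theorem 4.2).
- **The hypotheses are needed.** Without one-way functions the failure does not occur (Theorem 4.4). Without a bound on its outputs, a network could replace its whole sample in the last step (Remark 3).

## 2 Preliminaries

**Notation.** All objects are indexed by a size parameter $n$, and $o(1)$ and "polynomial" refer to $n\to\infty$. Put $\alpha_t=e^{-t}$ and $\sigma_t^2=1-e^{-2t}$. *Noising $X$ for time $t$* gives $\alpha_tX+\sigma_tZ$, where $Z$ is standard Gaussian. The score of a density is the gradient of its logarithm. We write $\mathsf h$ for binary entropy in nats.

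**Local laws.** A pixel is an element of $\Sigma=\{\pm1\}^{c_0}$, for a constant number $c_0$ of channels. A frame is a rectangular array of pixels with periodic boundary. A *local law* is a Markov kernel $\kappa$ from $\Sigma^{3\times3}$ to $\Sigma$. Given one frame, the pixels of the next are independent, and each is drawn from $\kappa$ applied to its $3\times3$ neighbourhood.

A fixed initial frame $x_0$ determines the distribution $p_*$ of the video $(x_1,\dots,x_F)\in\{\pm1\}^d$. A video is *lawful* if it lies in the support of $p_*$. Lawfulness can be checked one neighbourhood at a time.

**One-way functions.** We use the non-uniform definition: a polynomial-size circuit family that no polynomial-size family inverts, on a random input, with non-negligible probability.

**General assumptions.**

**[A1]** The local law does not depend on $n$. Each frame has at least $n$ pixels, and $d\le\mathrm{poly}(n)$.

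**[A2]** The noise schedule $T=\tau_0>\dots>\tau_R=\tau>0$, with steps $\eta_r=\tau_r-\tau_{r+1}$, satisfies
$$R\le \mathrm{poly}(n),\qquad de^{-2T}\to0,\qquad \tau\le 1/\ln^2 d,\qquad (dT/\tau)\max_r\eta_r\to0 .$$

Assumption [A2] makes the schedule fine enough for accurate scores to give accurate samples. One example is $T=\ln d$ and $\tau=1/\ln^2d$ with $\lceil d\ln^5d\rceil$ equal steps.

## 3 Inference and Training of AR Diffusion

**Inference.** Divide the video into $K$ patches $x^1,\dots,x^K$, each with $b=F/K$ consecutive frames and dimension $D=d/K$. Vanilla diffusion is the case $K=1$.

A model $\xi$ consists of noise predictors $\xi_{k,r}(y\mid x^{<k})$, with score estimates $\hat s_{k,r}=-\xi_{k,r}/\sigma_{\tau_r}$. We use the exponential-integrator sampler analysed in [4, 17], followed by rounding. For $k=1,\dots,K$, draw $\hat y_0\sim N(0,I_D)$, iterate
$$\hat y_{r+1}=e^{\eta_r}\hat y_r+2(e^{\eta_r}-1)\,\hat s_{k,r}(\hat y_r\mid\hat x^{<k})+\sqrt{e^{2\eta_r}-1}\,Z_r,\qquad 0\le r<R, \tag{1}$$
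and set $\hat x^k=\operatorname{sign}(\hat y_R)$. Let $\hat p$ be the distribution of the output.

**Training loss.** For $X\sim p_*$, the denoising loss is
$$\mathcal L(\xi)=\sum_{k=1}^K\sum_{r=0}^{R-1}\frac{\eta_r}{\sigma_{\tau_r}^2}\,\mathbb E\big\|\xi_{k,r}(\alpha_{\tau_r}X^k+\sigma_{\tau_r}Z\mid X^{<k})-Z\big\|^2 .$$
The true conditional score $s_{k,r}$ is the conditional mean of $-Z/\sigma_{\tau_r}$. Hence $\mathcal L$ differs by a model-independent constant from the score error
$$\mathcal E(\xi)=\sum_{k,r}\eta_r\,\mathbb E\|\hat s_{k,r}-s_{k,r}\|^2 .$$

**Networks.** Fix a constant $B\ge2$. The class $\mathcal N_S$ consists of the models satisfying the following.

**[A3]** Each $\xi_{k,r}$ is a Boolean circuit with at most $S$ gates, and $\|\xi_{k,r}\|\le B\sqrt D$ on every input. Numbers are read and written in fixed point, with $n$ binary digits on each side of the point.

Circuits simulate all the usual finite-precision architectures with polynomial overhead. The true noise has norm about $\sqrt D$, so imposing the output bound costs only $o(1)$ in loss (Lemma A.2).

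A *$\delta$-minimizer* is a model $\xi\in\mathcal N_S$ with $\mathcal L(\xi)\le\min_{\mathcal N_S}\mathcal L+\delta$. Exact minimizers do not depend on the positive weights given to the noise levels.

**Lemma 3.1.** Under [A1] and [A2], for every $K$ and every model, $\mathrm{KL}(p_*\|\hat p)\le4\,\mathcal E(\xi)+o(1)$.

This is a routine variant of the bounds in [4, 7, 17]. It treats all values of $K$ alike, so a separation must come from the score errors that are attainable.

## 4 Theoretical Guarantees and Separation

### 4.1 AR diffusion captures every local law

**Theorem 4.1.** Assume [A1] and [A2], and let $K=F$. The exact noise predictor at a pixel depends only on the noise level, that pixel's noisy value, and its neighbourhood in the previous frame. Its only parameters are the entries of $\kappa$. Moreover, there is a polynomial $S_0$ such that for all $S\ge S_0$, every $\delta$-minimizer in $\mathcal N_S$ satisfies
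$$\mathrm{KL}(p_*\|\hat p)\le4\delta+o(1).$$

### 4.2 Vanilla diffusion breaks a fixed local law

**Theorem 4.2 (main theorem).** For every $B\ge2$ and $\epsilon\in(0,1/2)$ there is a local law $\kappa$ with the following property. If one-way functions exist, there are initial frames of polynomial size and a polynomially bounded $b_0$ for which the statement below holds.

Take any $F$, $K$ and schedule satisfying [A1], [A2] and $F/K\ge b_0$. There is a polynomial $S_0$ such that, for every polynomially bounded $S\ge S_0$ and every fixed $\delta\ge0$, **every** $\delta$-minimizer in $\mathcal N_S$ satisfies
$$\Pr\Big[\ \min_{x\text{ lawful}}\ \mathrm{dist}_{\rm Hamming}(\hat x^1,x^1)\ \ge\ \big(\tfrac12-\epsilon\big)D\ \Big]\ \ge\ e^{-2\delta}-o(1).$$

**Remark 1.** For $K=1$, the first patch is the whole video. For $K>1$, the event still makes the video unlawful. If $F\ge b_0^{1/a}$, the theorem covers every $K\le F^{1-a}$, whereas $K=F$ succeeds. For patchwise generation, a large number of AR stages is therefore necessary.

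**Remark 2.** The networks may have the law and the initial frame built in, and the loss is the population loss, so more data cannot help. If the generator in Lemma E.2 is secure against size $2^{n^a}$ with advantage $2^{-n^a}$, the same proof covers all $S_0\le S\le2^{n^a-1}$.

**Remark 3.** Some restriction on outputs is unavoidable. Take $K=1$, equal steps, and any model in $\mathcal N_S$. Modify its last step to jump to a fixed lawful video whenever the state is not within $\ell_\infty$ distance $1/2$ of a lawful one. Noised data triggers the jump with superpolynomially small probability, so the loss changes by $o(1)$. Yet the output is now lawful with probability $1-o(1)$. Assumption [A3] excludes such jumps and imposes no continuity.

Sharing weights across noise levels does not remove the failure.

**Corollary 4.3.** Suppose that one circuit of size $S$, with $(k,r)$ as additional inputs, computes all the predictors. Then Theorem 4.2 holds for all polynomially bounded $S$ outside an exceptional set. The cardinality of that set is at most a fixed polynomial in $n$.

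**Proof sketch of Theorem 4.2.** The initial frame is a picture of a circuit. The law feeds random seeds $u$ through it, computes pseudorandom strings $G(u)$, and paints them as stripes over most of the video. The proof has four steps.

1. *Hide the computation.* Each intermediate value is stored as a product of many random elements of the group $A_5$, continually re-randomized by local moves. Even slight Gaussian noise then reveals only small clusters of cells, and these say nothing beyond the stripes.
2. *Build an impostor.* Replacing $G(u)$ by uniform bits gives a distribution $Q$ that efficient networks cannot distinguish from noised data. Its stripes are far from all lawful stripes.
3. *Identify every minimizer.* A percolation argument shows that the score of $Q$ can be computed from windows of logarithmic width and the stripe averages. A minimizer must do as well as this window denoiser on the data, and hence also on $Q$. It is therefore an accurate score for $Q$.
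4. *Follow the sampler.* The sampler tracks $Q$ down to a small constant noise level. The remaining steps are too short to repaint the stripes.

Sharing by group products follows Kilian [20] and Miles and Viola [23]. The reduction from noise to random erasure follows Duc, Dziembowski and Faust [10]. Security at a constant leakage rate goes back to Ajtai [2], and neighbour-to-neighbour refreshing is analysed in [11]. Cryptography in cellular automata appears in [3], and comparison with a null model is central to [24]. The exchange argument in Step 3 is in the style of van den Berg [5], and Corollary 4.3 uses the counting idea of Błasiok et al. [6].

### 4.3 One-way functions are necessary

**Theorem 4.4.** Suppose that one-way functions do not exist. Assume [A1] and [A2], and let $K=1$. There is a polynomial $S_0$ such that, along an infinite sequence of $n$, every $\delta$-minimizer in $\mathcal N_S$ with $S\ge S_0$ satisfies $\mathrm{KL}(p_*\|\hat p)\le4\delta+o(1)$.

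The failure of vanilla diffusion described in Theorem 4.2 therefore occurs for some local law **if and only if** one-way functions exist.

**Remark 4 (scope).** Our law is engineered, and its number of channels is a large constant depending on $B$ and $\epsilon$. The results concern the stochastic sampler (1) and models within a constant of the optimal total loss. We make no claim about deterministic or few-step samplers, or about any particular natural physical system.

## Appendix A: Convergence of the Sampler

Results quoted from the literature are stated in Appendix E.

**Lemma A.1.** Let $q$ be a distribution on $\mathbb R^D$ with second moment $m_2$. Let $q_t$ be its noised version, with score $s_t$. Run (1) on times $t_0>\dots>t_R>0$, with $t_0\ge1\ge t_R$ and steps $\eta_r\le\eta\le1$. Then, for an absolute constant $C$,
$$\mathrm{KL}(q_{t_R}\|\operatorname{law}\hat y_R)\le2\sum_r\eta_r\mathbb E_{q_{t_r}}\|\hat s_r-s_{t_r}\|^2+C\Big(e^{-2t_0}(D+m_2)+\frac{\eta Dt_0}{t_R}\Big).$$

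*Proof.* Apply Lemma E.1. By convexity of KL divergence, its initial term is at most $Ce^{-2t_0}(D+m_2)$. Split its integrand into score error and discretization error, at the cost of a factor 2.

Let $J(t)=\mathbb E\|s_t(Y_t)\|^2$, so that $J(t)\le D/\sigma_t^2$. For $t<t'$,
$$s_{t'}(Y_{t'})=e^{t'-t}\,\mathbb E[s_t(Y_t)\mid Y_{t'}].$$
In particular, $J(t')\le e^{2(t'-t)}J(t)$. For $t\in[t_{r+1},t_r]$, it follows that
$$\mathbb E\|s_t(Y_t)-s_{t_r}(Y_{t_r})\|^2=J(t)+(1-2e^{t-t_r})J(t_r)\le J(t_{r+1})-J(t_r)+C\eta_rD/t_R .$$
The right side is nonnegative. Integrating, bounding each interval length by $\eta$, and telescoping gives $C\eta Dt_0/t_R$. ∎

**Proof of Lemma 3.1.** Condition on the earlier patches. Let $q$ be the distribution of the next patch $X$, and $\hat q$ that of $\hat y_R$. Let $\vartheta$ be the probability that $\operatorname{sign}(\alpha_\tau X+\sigma_\tau Z)\ne X$. It is the same for every value of $X$, and $\vartheta\le De^{-\Omega(\ln^2d)}$.

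Splitting on this event gives $q_\tau=(1-\vartheta)q'+\vartheta q''$, where the sign of a sample from $q'$ has distribution $q$. Since $q'\le q_\tau/(1-\vartheta)$ and $q''\le q_\tau/\vartheta$,
$$(1-\vartheta)\mathrm{KL}(q'\|\hat q)+\vartheta\,\mathrm{KL}(q''\|\hat q)\le\mathrm{KL}(q_\tau\|\hat q)+\mathsf h(\vartheta).$$
By data processing, the conditional KL error of the rounded patch is at most $2\mathrm{KL}(q_\tau\|\hat q)+2\mathsf h(\vartheta)$. Apply Lemma A.1, sum over patches by the chain rule, and use [A2]. ∎

**Lemma A.2.** Suppose some noise predictors can be evaluated to within $2^{-\Omega(n)}$ by polynomial-size circuits whenever $\|y\|_\infty\le n$. Projecting their outputs onto the ball of radius $B\sqrt D$ and rounding inward gives predictors satisfying [A3] with polynomial $S$. Their total loss increases by at most $o(1)$.

*Proof.* Except with probability $e^{-\Omega(n)}$, the noised input has $\|y\|_\infty\le n$ and the noise has $\|Z\|\le B\sqrt D$. On that event, projection does not increase the distance to $Z$, and the rounding error is exponentially small. Off that event, the new prediction error is at most $B\sqrt D+\|Z\|$. The weights in $\mathcal L$ have polynomial sum by [A2]. ∎

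The posterior mean of a distribution on $\{\pm1\}^D$ is $D/\sigma_t^2$-Lipschitz in its noisy observation. Rounding the inputs of such predictors is therefore harmless.

**Proof of Theorem 4.1.** Given the previous frame, the pixels are independent. Write $\kappa_i$ for $\kappa$ evaluated on the neighbourhood of pixel $i$. The exact predictor there is $(y_i-\alpha_t\bar x_i)/\sigma_t$, where
$$\bar x_i=\frac{\sum_{x\in\Sigma}x\,\kappa_i(x)e^{\alpha_t\langle x,y_i\rangle/\sigma_t^2}}{\sum_{x\in\Sigma}\kappa_i(x)e^{\alpha_t\langle x,y_i\rangle/\sigma_t^2}}.$$
By Lemma A.2, for some polynomial $S_0$ the class $\mathcal N_{S_0}$ contains a model with $\mathcal E=o(1)$. Every $\delta$-minimizer thus has $\mathcal E\le\delta+o(1)$. Apply Lemma 3.1. ∎

## Appendix B: Construction of the Law

### B.1 A program over a group

Let $G$ be the generator of Lemma E.2, with $N=n^2$ output bits, and let $\Gamma=A_5$. Using a fixed balanced map $\Gamma\to\{0,1\}$, regard $G$ as a function of a uniform seed $u\in\Gamma^n$. It takes at most $2^n$ values.

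Represent bits by two fixed elements of $\Gamma$. By Lemma E.3, there is a straight-line program $z_1,\dots,z_L$ of polynomial length such that:

- the first $n$ entries are the seed;
- each later entry is a constant or a product of two earlier entries;
- the last $N$ entries represent $G(u)$.

### B.2 The board

We lay the program out on a rectangular *board*, in which each row is computed from the row above. The columns form $N$ strips of width $w=2nL$, and each strip has $L$ slots of width $2n$. Give each $z_i$ its own slot, with output $j$ in the first slot of strip $j$.

**Hidden rows.** Each of the first $H$ rows has two tracks. On each track, a cell holds a *share* in $\Gamma$ and a fresh uniform *mask* in $\Gamma$. A hidden cell $i$ thus has a symbol $a_i\in\Gamma^4$.

A *register* is an interval of columns on one track. Its *value* is the left-to-right product of its shares. Registers on the same track are disjoint, and shares outside registers equal $1$.

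In row 1, the left halves of the slots of $z_1,\dots,z_n$ are registers on track 1 with independent uniform shares. Their values are the seed $u$. Each later hidden row is obtained by a move followed by a refresh. The moves are:

1. create a register with shares $(g,1,\dots,1)$ for a constant $g$, or delete a register;
2. copy a register to the same columns of the other track;
3. shift a register by one column;
4. merge two adjacent registers on one track;
5. shorten a register by replacing its last two shares with their product.

The refresh acts on every register. If a register has shares $g_c$ on columns $c_1\le c\le c_2$ after the move, they become
$$m_{c-1}^{-1}\,g_c\,m_c .$$
Here $m_c$, for $c_1\le c<c_2$, is the mask in the preceding row on that track, and $m_{c_1-1}=m_{c_2}=1$. The value is unchanged.

Constants are created in the left halves of their slots. To compute $z=z'z''$, use track 2 to carry a copy of $z'$ to the left half of the slot of $z$ on track 1, and then a copy of $z''$ to the right half. Merge the two and shorten $n$ times.

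When the program ends, delete everything except the outputs. In the last $n-1$ hidden rows, shorten all outputs simultaneously to length one. The first cell of strip $j$ in row $H$, called the *tip* $o_j$, then holds $v_j=G(u)_j$. The number $H$ is polynomial. Before this last phase, every register has length at least $n$.

**Display rows.** Add $H'=\lceil10/\epsilon\rceil(H+w)$ further rows. In row $H+h$, the first $\min(h,w)$ cells of strip $j$ are *display cells*. They copy $v_j$ from above or above-left. The other cells are blank.

Every cell applies one of finitely many randomized rules to the three cells above it. Call that rule its *label*. The list of possible labels does not depend on $n$ or $G$. One execution of the board is a *run*.

### B.3 What small sets of cells reveal

Distances on the board are $\ell_\infty$ distances. Join two hidden cells if their distance is at most 2. Connected sets and components refer to this graph, whose degree is at most 24. Fix an integer $\ell<n/20$, and let the *zone* $\mathcal Z_j$ consist of the hidden cells within distance $6\ell$ of $o_j$.

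**Lemma B.1.**

(a) Given $u$, one can attach independent variables of constant range to the hidden cells so that each symbol is a function of the variables within distance one. In particular, given $u$, the symbols on different components of any set are independent.

(b) Let $\gamma$ be connected with $|\gamma|\le\ell$. The conditional distribution of $a_\gamma$ given $u$ does not depend on $u$, unless $\gamma\subset\mathcal Z_j$ for some $j$. In that case it depends only on $G(u)_j$.

*Proof.* (a) For a register in row $h$, let $\Pi_h(c)$ be the product of its shares up to column $c$, suppressing the track. Empty products and full products are functions of $u$. At every non-final column, the refresh gives
$$\Pi_{h+1}(c)=\Pi'(c)\,m_c ,$$
where $\Pi'(c)$ is the prefix product just before the refresh. Each mask is used at most once. By induction on rows, given $u$, the non-final prefix products and the unused masks are independent and uniform. Attach each to its cell.

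A share equals $\Pi_h(c-1)^{-1}\Pi_h(c)$, and a used mask equals $\Pi'(c)^{-1}\Pi_{h+1}(c)$. For each move, $\Pi'(c)$ is either a function of $u$, or has the form $g\,\Pi_h(c')$ on one of the tracks. Here $|c'-c|\le1$ and $g$ is a function of $u$. The factor $g$ is nontrivial only in the right half of a merge. This proves (a).

(b) The diameter of $\gamma$ is less than $2\ell$. Let $h$ be its top row. Then $a_\gamma$ is a fixed function of the shares of row $h$ in an interval $I$ of at most $6\ell$ columns, and of masks in rows $h$ and below. Those masks are independent of the seed and of those shares.

Given $u$, the registers of row $h$ are independent uniform factorizations of their values. Any proper subset of the shares of such a factorization is uniform. Dependence on $u$ can therefore come only from a register contained in $I$.

Such a register has length at most $6\ell<n$, so it is an output $j$ in the last phase. Then $H-h<6\ell$ and $I$ contains the column of $o_j$, which gives $\gamma\subset\mathcal Z_j$. There is at most one such $j$, since tips are at least $2n$ apart. ∎

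### B.4 From the board to a video

Set
$$t_*=\frac{\epsilon}{300B^2}.$$
Embed $\Gamma^4$ in $\{\pm1\}^{24}$. A pixel consists of a label, an activity flag, and $24M$ data bits, where the constant $M$ is chosen below.

- An active hidden cell with symbol $a$ has 24 independent blocks of $M$ bits. Block $e$ is uniform subject to having product $a_e$.
- An active display cell has all its data bits equal to $v_j$.
- Blank and inactive cells have all their data bits equal to $1$.

Under the law $\kappa$, each pixel keeps its label. It is active if it has a row-1 label or if the pixel above it was active in the previous frame. An active pixel decodes the three pixels above it in the previous frame, applies its rule, and encodes the result with fresh randomness. On invalid encodings, define $\kappa$ arbitrarily.

The initial frame shows the labels of the board, with every cell inactive. Row $h$ of frame $f\ge h$ then belongs to run $f-h+1$. So the first patch consists of deterministic coordinates and $b$ independent runs, of which the last $H+H'-1$ are cut off. For a cut-off run, we use only the cells present in the patch.

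**The noise channel.** Let $W_t(y\mid a)$ be the density of the data bits of a hidden cell with symbol $a$, noised for time $t$. Let $\bar W$ be the corresponding density for uniform bits at time $t_*$. Then
$$W_{t_*}(y\mid a)=\bar W(y)\prod_{e=1}^{24}\big(1+a_e\Theta_e(y)\big),\qquad\Theta_e(y)=\prod_{c\in\text{block }e}\tanh(\alpha_{t_*}y_c/\sigma_{t_*}^2).$$
Define
$$\nu=\bar W\prod_e(1-|\Theta_e|),\qquad\rho(\cdot\mid a)=W_{t_*}(\cdot\mid a)-\nu,\qquad\bar\rho=\bar W\prod_e(1+|\Theta_e|)-\nu .$$
We have $0\le\rho\le\bar\rho$. The mass $p=\int\rho(\cdot\mid a)=1-\int\nu$ is positive and independent of $a$. Also
$$p\le\bar p:=\int\bar\rho=(1+\theta^M)^{24}-(1-\theta^M)^{24},$$
where $\theta<1$ is the mean absolute value of one $\tanh$ factor. Choose $M$ so that $\bar p\le1/300$ and data bits make up at least a fraction $1-\epsilon/10$ of a pixel. The law now depends only on $B$ and $\epsilon$.

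For $t>t_*$, let $\nu_t,\rho_t,\bar\rho_t$ be these measures noised for a further time $t-t_*$. By linearity, $W_t=\nu_t+\rho_t$ and $0<\rho_t\le\bar\rho_t$.

**The stripes.** Put $b_0=\lceil10/\epsilon\rceil(H+H')$ and suppose $b\ge b_0$. Let $\mathcal D$ be the set of data coordinates below row $H+w$ in the complete runs. Our choices give $|\mathcal D|\ge(1-\epsilon/3)D$. Each output bit of each complete run fills the same number of these coordinates.

An assignment $\mathbf v$ of all these bits determines a pattern $\mathrm{pat}(\mathbf v)\in\{\pm1\}^{\mathcal D}$. Call $\mathbf v$ *remote* if its pattern differs from every lawful first patch in at least $(1/2-\epsilon/2)D$ coordinates.

**Lemma B.2.** A uniform $\mathbf v$ is remote with probability $1-o(1)$.

*Proof.* With $b'$ complete runs, there are at most $2^{nb'}$ lawful assignments. By Hoeffding's inequality, the probability of being within relative distance $1/2-\epsilon/3$ of one of them is at most $2^{nb'}e^{-2\epsilon^2n^2b'/9}=o(1)$. Finally, $(1/2-\epsilon/3)(1-\epsilon/3)\ge1/2-\epsilon/2$. ∎

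## Appendix C: Lower Bound for Vanilla Diffusion

Constants $C$ may now depend on $B$ and $\epsilon$. Set
$$\ell=\lceil10\log_2(dT)\rceil=O(\log n),\qquad\beta=D2^{-\ell}\le(dT)^{-9}.$$
Call a set of hidden cells *sparse* if all its components have size at most $\ell$. Subsets of sparse sets are sparse. A non-sparse set contains a connected set of size $\ell+1$. By the standard count in graphs of degree 24, there are at most $D(24e)^{\ell+1}$ such connected sets in all runs together.

### C.1 The impostor distribution

For large $n$, pseudorandomness implies that each output bit takes both values. Fix seeds $u^{j,z}$ with $G(u^{j,z})_j=z$, for $z=\pm1$.

Let $v\in\{\pm1\}^N$ be arbitrary, and let $\gamma$ be connected with $|\gamma|\le\ell$. It meets at most one zone. Let $\pi_v^\gamma$ be the distribution of $a_\gamma$ given $u=u^{j,v_j}$ if $\gamma$ meets $\mathcal Z_j$, and given any seed otherwise. For sparse $U$, let $\pi_v^U$ be the product of these distributions over its components. Lemma B.1 gives three facts:

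- $\pi_v^\gamma$ depends on $v_j$ only if $\gamma\subset\mathcal Z_j$;
- the marginal of $\pi_v^U$ on $U'\subset U$ is $\pi_v^{U'}$;
- $\pi_{G(u)}^U$ is the true distribution of $a_U$ given $u$.

Given $v$, simulate a run at noise time $t_*$ as follows.

1. Put each hidden cell in $U$ independently with probability $p$, conditioned on $U$ being sparse.
2. Draw $a_U\sim\pi_v^U$.
3. Independently for each hidden cell, draw $y_i$ from $\rho(\cdot\mid a_i)/p$ if $i\in U$, and from $\nu/(1-p)$ otherwise.
4. Fill the display cells according to $v$, and noise them for time $t_*$.

Simulate the runs independently, and noise the deterministic coordinates as usual. Call the resulting distribution $Q$ when each $v$ is uniform, and $Q^G$ when each $v$ is $G(u)$ for a uniform seed.

Let $P$ be the distribution of the true first patch noised for time $t_*$. Since $W_{t_*}=\nu+\rho$, we can generate $P$ by drawing the true symbols, drawing unconditioned sets $U$, and applying steps 3 and 4. Conditioning all these sets to be sparse gives $Q^G$. Hence
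$$\mathrm{TV}(P,Q^G)\le D(24ep)^{\ell+1}\le\beta. \tag{2}$$

Write $P_t,Q_t$ for these distributions noised for a further time $t-t_*$, and $s_t^P,s_t^Q$ for their scores. Under $P$, $Q^G$, $Q$ and their noised versions, every coordinate has fourth moment at most $C$.

### C.2 The score of the impostor is local

Fix a hidden or display cell $i$ in one run, and assign it an index $j$ and a *core* $\mathcal C$.

- If $i$ is a display cell of strip $j$, or a hidden cell within distance $8\ell$ of $o_j$, call it *near*. Its core consists of the hidden cells within distance $8\ell$ of $o_j$.
- Otherwise call it *far*, and put $\mathcal C=\{i\}$ and $j=1$.

Let $\Lambda$ consist of the hidden cells within distance $2\ell$ of $\mathcal C$. In the near case, $\Lambda$ meets no zone other than $\mathcal Z_j$. In the far case, it meets no zone.

Let $\phi_j(z)$ be the likelihood of the noised display cells of strip $j$ when $v_j=z$. Define
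$$s^{\rm loc}_t(y)_i=\nabla_{y_i}\ln\sum_{z=\pm1}\phi_j(z)\ \mathbb E\Big[\prod_{i'\in\Lambda}W_t(y_{i'}\mid a_{i'})\ \Big|\ u=u^{j,z}\Big]. \tag{3}$$
On deterministic coordinates, use the exact Gaussian score.

**Lemma C.1.** For $t\ge2t_*$, the predictor $\xi^{\rm loc}=-\sigma_ts_t^{\rm loc}$ satisfies the hypothesis of Lemma A.2. Moreover,
$$\|s_t^{\rm loc}(y)_i\|\le C(1+\|y_i\|),\qquad\mathbb E_{Q_t}\|s^{\rm loc}_t-s_t^Q\|^2\le CD\sqrt\beta .$$

*Proof.* **Computation.** By Lemma B.1(a), the expectation in (3) is a sum over variables of constant range on a square of side $O(\ell)$. Each factor involves only a $3\times3$ block. Dynamic programming over rows evaluates the sum and its gradient with $2^{O(\ell)}=\mathrm{poly}(n)$ operations. Polynomial precision suffices for $\|y\|_\infty\le n$.

**Two posteriors.** Fix $y$, and put $\lambda_{i'}(a)=\rho_t(y_{i'}\mid a)/\nu_t(y_{i'})$. Under $Q_t$, the posterior $\mu$ of $(v,U,a_U)$ in this run is proportional to
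$$\omega(v,U,a_U)=\mathbf 1[U\text{ sparse}]\ \pi_v^U(a_U)\prod_{i'\in U}\lambda_{i'}(a_{i'})\prod_{j'}\phi_{j'}(v_{j'}).$$
Define $\mu'$ on triples with $U\subset\Lambda$ by the same formula, replacing $\mathbf 1[U\text{ sparse}]\pi_v^U(a_U)$ with $\Pr(a_U\mid u=u^{j,v_j})$. On sparse subsets of $\Lambda$, the two unnormalized weights agree.

Let $\chi$ be the score at $y_i$ of the density that emits cell $i$. That density is $\nu_t$, $\rho_t(\cdot\mid a_i)$, or the Gaussian determined by $v_j$. Differentiating the mixtures, and expanding $W_t=\nu_t+\rho_t$ in (3), gives
$$s_t^Q(y)_i=\mathbb E_\mu\chi,\qquad s_t^{\rm loc}(y)_i=\mathbb E_{\mu'}\chi .$$

For any random vector $X$, the score of $X+\sigma Z$ at $y$ has norm at most
$$\sigma^{-2}\,\mathbb E\big[\|y-X\|\ \big|\ X+\sigma Z=y\big]\le\sigma^{-2}\,\mathbb E\|y-X\|.$$
The inequality holds because the likelihood decreases with $\|y-X\|$. Since $t-t_*\ge t_*$, we obtain $\|\chi\|\le C(1+\|y_i\|)$.

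**Exchange.** Draw $(v,U,a_U)\sim\mu$ and $(v',U',a'_{U'})\sim\mu'$ independently. Suppose that $U\cup U'$ is sparse. Exchange the two configurations on all components of $U\cup U'$ that meet $\mathcal C$. In the near case, also exchange $v_j$ and $v'_j$.

The exchanged components lie in $\Lambda$ and the union is unchanged. So this map is an involution on the pairs with sparse union. It also preserves the product of the two weights:

- Every component of $U$ or $U'$ moves whole or stays whole.
- In the far case, a component that moves depends on no output bit.
- In the near case, a component that moves depends at most on bit $j$, which moves with it. A component that stays misses $\mathcal C\supset\mathcal Z_j$, so it does not depend on bit $j$.

The involution exchanges the two values of $\chi$. Therefore
$$\|s_t^Q(y)_i-s_t^{\rm loc}(y)_i\|\le C(1+\|y_i\|)\,\Delta(y),\qquad\Delta(y):=\Pr(U\cup U'\text{ is not sparse}). \tag{4}$$

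**Percolation.** Sum the weights over the symbols. By consistency of marginals, adding a cell $i'$ to $U$ multiplies the weight by at most $\bar\rho_t(y_{i'})/\nu_t(y_{i'})$. Under either posterior, the probability that $i'\in U$, given $v$ and the rest of $U$, is thus at most
$$p_{i'}(y)=\frac{\bar\rho_t(y_{i'})}{\nu_t(y_{i'})+\bar\rho_t(y_{i'})}.$$
For any set $A$, summing over the ways to divide $A$ between $U$ and $U'$ gives
$$\Pr(A\subset U\cup U')\le\prod_{i'\in A}2p_{i'}(y).$$

The sparsity event in step 1 has probability at least $1/2$. So under $Q_t$, the density of $y_A$ is at most $2\prod_{i'\in A}(\nu_t+\bar\rho_t)(y_{i'})$. This gives $\mathbb E\prod_{i'\in A}p_{i'}\le2\bar p^{|A|}$. Summing over connected sets of size $\ell+1$,
$$\mathbb E_{Q_t}\Delta\le2D(48e\bar p)^{\ell+1}\le\beta .$$
Square (4), apply Cauchy–Schwarz with $\Delta\le1$, and sum over cells. ∎

### C.3 Losses transfer from the data to the impostor

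**Lemma C.2.** Let $t\ge2t_*$ and $\hat s=-\xi/\sigma_t$, where $\xi$ satisfies [A3]. For $V\in\{P,Q\}$, put
$$\Phi_V=\mathbb E_{V_t}\|\hat s-s_t^V\|^2-\mathbb E_{V_t}\|s_t^{\rm loc}-s_t^V\|^2 .$$
Let $\mathrm{adv}$ be the largest advantage against $G$ of a circuit of size $S+O(n^2)$. Then
$$|\Phi_P-\Phi_Q|\le C\big(D\sqrt\beta+D^3\,\mathrm{adv}\big).$$

*Proof.* Let $Y=\alpha_{t-t_*}Y_*+\sigma_{t-t_*}Z$ with $Y_*\sim V$, and let $\zeta=-Z/\sigma_{t-t_*}$. Since $\mathbb E[\zeta\mid Y]=s_t^V(Y)$, we have $\Phi_V=\mathbb E\Psi$, where
$$\Psi=\|\hat s(Y)-\zeta\|^2-\|s_t^{\rm loc}(Y)-\zeta\|^2 .$$
Under both $P$ and $Q^G$, $\mathbb E\Psi^2\le CD^2$. By (2) and Cauchy–Schwarz, replacing $P$ with $Q^G$ changes $\mathbb E\Psi$ by at most $CD\sqrt\beta$.

Now replace $G(u)$ by a uniform string $v$, one run at a time. Draw all other randomness in advance, independently of $v$. This includes $Z$, the other runs, and the set $U$. For a component of $U$ inside $\mathcal Z_j$, draw two versions of its emissions, one for each value of $v_j$. Draw one version for every other component.

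With this randomness fixed, $\zeta$ is constant and each coordinate of $Y$ depends on at most one bit of $v$. Every binary digit read by the network is then a constant, a bit of $v$, or its negation.

For each scalar coordinate $c$ and each threshold, the event that $\hat s(Y)_c$ exceeds the threshold is therefore decided by a circuit of size $S+O(n^2)$. Its probability changes by at most $\mathrm{adv}$. On the range $|x|\le C\sqrt D$, the function $(x-\zeta_c)^2$ has total variation at most $C(D+\zeta_c^2)$. Integration by parts shows that the mean of $(\hat s(Y)_c-\zeta_c)^2$ changes by at most $C(D+\zeta_c^2)\,\mathrm{adv}$.

By (3), $(s_t^{\rm loc}(Y)_c-\zeta_c)^2$ is a function $\psi$ of a single bit of $v$. Its mean changes by at most $|\psi(1)-\psi(-1)|\,\mathrm{adv}$. By Lemma C.1, the average of this over the fixed randomness is at most $C\,\mathrm{adv}$.

Summing over $D$ coordinates and at most $D$ runs completes the proof. ∎

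### C.4 Proof of the main theorem

Let $r_*$ be the last index with $\tau_{r_*}\ge2t_*$. For large $n$, $\tau_{r_*}\le3t_*$. Let $\mathcal L^{\rm hi}$ be the part of the loss with $k=1$ and $r<r_*$.

**Lemma C.3.** Let $S$ be polynomially bounded. If $\xi\in\mathcal N_S$ satisfies
$$\mathcal L^{\rm hi}(\xi)\le\mathcal L^{\rm hi}(\xi^{\rm loc})+\delta+o(1), \tag{5}$$
then it satisfies the probability bound of Theorem 4.2.

*Proof.* **High noise.** Condition (5) says that the sum of $\eta_r\Phi_P$ over $r<r_*$ is at most $\delta+o(1)$. Since $\mathrm{adv}$ is negligible, Lemmas C.1 and C.2 give
$$\sum_{r<r_*}\eta_r\,\mathbb E_{Q_{\tau_r}}\|\hat s_{1,r}-s^Q_{\tau_r}\|^2\le\delta+o(1)+CT\big(D\sqrt\beta+D^3\mathrm{adv}\big)=\delta+o(1).$$
Apply Lemma A.1 to $Q$, with times $\tau_r-t_*$ for $r\le r_*$. By [A2],
$$\mathrm{KL}\big(Q_{\tau_{r_*}}\,\big\|\,\operatorname{law}\hat y_{r_*}\big)\le2\delta+o(1). \tag{6}$$

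Let $E$ be the set of $y$ such that $\|y_{\mathcal D}-\mathrm{pat}(\mathbf v)\|\le3\sqrt{t_*D}$ for some remote $\mathbf v$. Under $Q_t$ with $t\le3t_*$, the coordinates in $\mathcal D$ are independent Gaussians given $\mathbf v$. Each has mean squared deviation $2(1-\alpha_t)\le6t_*$ from the pattern. Chebyshev's inequality and Lemma B.2 give $q:=Q_{\tau_{r_*}}(E)=1-o(1)$.

By data processing, the left side of (6) is at least $q\ln\big(1/\Pr(\hat y_{r_*}\in E)\big)-\mathsf h(q)$. Hence
$$\Pr(\hat y_{r_*}\in E)\ge e^{-2\delta}-o(1).$$

**Low noise.** Put $A=e^{\tau_{r_*}-\tau}\in[1,1.04]$. Unrolling (1) gives
$$\hat y_R=A\hat y_{r_*}+V+\sqrt{A^2-1}\,Z',$$
where $Z'$ is standard Gaussian and $V$ collects the score terms. By [A3], and because $\sigma_t^2\ge t$ for $t\le3t_*$,
$$\|V\|\le2AB\sqrt D\sum_{r\ge r_*}\frac{\eta_r}{\sigma_{\tau_r}}\le2AB\sqrt D\int_0^{3t_*}\frac{dt}{\sqrt t}\le7.3B\sqrt{t_*D}.$$
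With probability $1-o(1)$, $\|Z'\|\le2\sqrt D$, and then the Gaussian term has norm at most $5\sqrt{t_*D}$. So with probability at least $e^{-2\delta}-o(1)$, some remote $\mathbf v$ satisfies
$$\|(\hat y_R)_{\mathcal D}-A\,\mathrm{pat}(\mathbf v)\|\le(3.2+7.3B+5)\sqrt{t_*D}\le12B\sqrt{t_*D}.$$

Each coordinate whose sign disagrees with the pattern contributes at least 1 to the squared distance. There are at most $144B^2t_*D\le\epsilon D/2$ such coordinates. Since $\mathbf v$ is remote, $\hat x^1$ differs from every lawful first patch in at least $(1/2-\epsilon)D$ coordinates. ∎

**Proof of Theorem 4.2.** By Lemmas C.1 and A.2, the projected and rounded local predictors have size at most a polynomial $S_0$. Substitute them for the predictors of a $\delta$-minimizer at $k=1$, $r<r_*$. The new model lies in $\mathcal N_S$, and all other terms of the loss are unchanged. Hence (5) holds, and Lemma C.3 applies. ∎

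**Proof of Corollary 4.3.** In a shared circuit, the same substitution adds at most $S_1$ gates, for a polynomial $S_1$ independent of $S$. Let $\mathrm{OPT}(S)$ be the least loss at size $S$. For $S\ge S_0$, it is nonnegative, nonincreasing, and bounded by a fixed polynomial $L_{\max}$.

Call $S$ exceptional if $\mathrm{OPT}(S)-\mathrm{OPT}(S+S_1)>1/n$. Telescoping in each residue class modulo $S_1$ shows that at most $nS_1L_{\max}$ sizes are exceptional. At every other size, the substitution lowers the loss of a $\delta$-minimizer by at most $\delta+1/n$. This gives (5), and Lemma C.3 applies. ∎

## Appendix D: Proof of the Converse

The argument parallels the construction of next-token predictors from inverters [18, 22].

Let $r$ be uniform in $\{0,\dots,R-1\}$, let $X\sim p_*$, and let $\bar Y$ be the fixed-point representation of $Y=\alpha_{\tau_r}X+\sigma_{\tau_r}Z$. A polynomial-size circuit samples $(r,X,\bar Y)$ from random bits, up to exponentially small total variation error.

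Put $\varrho=\tau^2/(nRd)$, which is at least inverse polynomial by [A2]. Apply Lemma E.4 to the map from the random bits to $(r,\bar Y)$. For infinitely many $n$, we obtain a polynomial-size sampler for $X$ given $(r,\bar Y)$, with average total variation error $O(\varrho)$.

Let $\hat m$ be the average of $\lceil1/\varrho\rceil$ independent outputs of this sampler. Its variance and its mean squared bias are both $O(d\varrho)$, so
$$\mathbb E\big\|\hat m-\mathbb E[X\mid r,\bar Y]\big\|^2=O(d\varrho).$$
Fix the sampler's coins so that this bound still holds. The posterior mean has polynomial Lipschitz constant, so replacing $\bar Y$ by $Y$ in the conditional expectation adds an exponentially small error.

The predictor $(y-\alpha_{\tau_r}\hat m)/\sigma_{\tau_r}$ therefore has
$$\mathcal E=O(Rd\varrho/\tau^2)=O(1/n).$$
By Lemma A.2, some model in $\mathcal N_{S_0}$, with $S_0$ polynomial, has $\mathcal E=o(1)$ along these $n$. Every $\delta$-minimizer then has $\mathcal E\le\delta+o(1)$, and Lemma 3.1 proves Theorem 4.4. ∎

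## Appendix E: Auxiliary Lemmas

**Lemma E.1 (Girsanov bound [4, 7, 16]).** In the setting of Lemma A.1, let $(Y_t)$ be the Ornstein–Uhlenbeck process started from $q$. Then
$$\mathrm{KL}(q_{t_R}\|\operatorname{law}\hat y_R)\le\mathrm{KL}(q_{t_0}\|N(0,I))+\sum_r\int_{t_{r+1}}^{t_r}\mathbb E\|s_t(Y_t)-\hat s_r(Y_{t_r})\|^2\,dt .$$

**Lemma E.2 ([15], non-uniform form).** If one-way functions exist, there are polynomial-size circuits $G:\{0,1\}^n\to\{\pm1\}^{n^2}$ whose output on a uniform seed no polynomial-size circuit family distinguishes from uniform with non-negligible advantage.

**Lemma E.3 ([21]).** If $\Gamma$ is a finite non-abelian simple group, every function $\Gamma^2\to\Gamma$ can be written as a finite product of its arguments and constants.

**Lemma E.4 ([18], non-uniform form).** Suppose that one-way functions do not exist. For every polynomial-size circuit family $f_n$ and every inverse polynomial $\varrho$, there are polynomial-size randomized circuits $I_n$ with the following property. For infinitely many $n$ and uniform $z$, the pairs $(z,f_n(z))$ and $(I_n(f_n(z)),f_n(z))$ are within $\varrho$ in total variation.
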